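\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{A Short Convergence Proof for the Alternating Proximal Point Algorithm with Gradient Descent and Ascent Steps}
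\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang proved three convergence theorems for an optimistic proximal method for convex-concave saddle-point problems in Hilbert spaces. They give convergence of the gap and of the function values at ergodic averages, weak convergence of the iterates, and linear rates under strong convexity. We derive all three, with the same constants and under weaker hypotheses, from one observation: the Lyapunov function of the method is the proximal term of its own next step. The lower bound that makes this function nonnegative, evaluated at the next iterate, therefore also makes it decrease. The proof is self-contained and uses neither subdifferentials nor monotone operator theory.
\end{abstract}

\section{Introduction}

Fix real Hilbert spaces $\HH_1$ and $\HH_2$, and consider
\[
f(x,y)=f_1(x)+\Phi(x,y)-f_2(y),
\]
where $f_1$ and $f_2$ are convex and $\Phi$ is smooth and convex-concave. Put $Z:=\dom f_1\times\dom f_2$. A pair $(x^*,y^*)\in Z$ is a \emph{saddle-point} of $f$ when
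\begin{equation}\label{eq:saddle}
(\forall (x,y)\in Z)\quad f(x^*,y)\le f(x^*,y^*)\le f(x,y^*).
\end{equation}
We suppose throughout that such a pair exists. The problem is to find one.

Ouyang \cite{Ouyang} studies the iteration \eqref{eq:alg} below for this problem. The main results of that paper are its Theorems~3.11, 3.13 and 3.14, and our purpose is to give a simpler proof of all three. The idea is to write the iteration, with $z=(x,y)$, as
\[
z^{k+1}=\operatorname*{argmin}_{z}\;\big\{g(z)+\innp{F(z^k),z}+a_k(z)\big\},
\]
where $g(z)=f_1(x)+f_2(y)$, $F=(\nabla_x\Phi,-\nabla_y\Phi)$, and the quadratic $a_k$ is the Lyapunov function itself. A strongly convex function grows quadratically away from its minimizer. Applied to this subproblem, that fact bounds $a_k(z)$ from below by the gap plus $a_{k+1}(z)$.

\subsection{Related Work}

We compare our argument with the earlier ones and list what it borrows. Numbered references to other papers follow their arXiv versions.

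\begin{enumerate}
\item In \cite{Ouyang} the two variables are estimated separately, and the estimates are organized around three auxiliary sequences $a_k$, $b_k$, $c_k$. That work builds on Bo\c{t}, Csetnek and Sedlmayer \cite{BCS}; see also Hamedani and Aybat \cite{HA}. We keep only $a_k$.

The weak convergence theorem of \cite{Ouyang} is stated for extrapolation parameters $\theta_k\le1$, but its proof invokes a result that assumes $\theta_k\equiv1$. Our proof covers the whole stated range, and it does not need equal primal and dual step sizes. Two misprints in the statements of \cite{Ouyang} have to be corrected; see Remark~\ref{rem:misprints}.

\item With equal step sizes, \eqref{eq:alg} is a form of the forward-reflected-backward method of Malitsky and Tam \cite{MT} and of the operator extrapolation method of Kotsalis, Lan and Li \cite{KLL}. Rates for regularized saddle-point problems appear in \cite{BSCB,JM}. The recent analysis in \cite{OTL} uses a different, four-term Lyapunov function, which permits adaptive steps at the price of a smaller range of constant ones.

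The simplest proofs we know are those of \cite[Section~2]{MT} and \cite[Section~2]{KLL}, both written for one step size sequence and one Lipschitz constant. They start from a three-point inequality, split the extrapolation term into a telescoping part and a remainder, and then estimate each part: see \cite[(19), (21), (24)]{MT} and the proof of \cite[Proposition~2.2]{KLL}. In the proof below the extrapolation term is never split, and it is estimated only once.

Two further steps disappear. In \cite[Theorem~2.9]{MT}, linear convergence requires a second pass through the argument and a rebalancing of the energy, whereas here it is a substitution of parameters. In \cite{MT} and \cite{Ouyang}, weak cluster points are identified through a maximal monotonicity theorem (the sum theorem in the former, Rockafellar's theorem \cite{Rock} in the latter) and the closedness of the graph. Here the descent inequality itself identifies them.

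\item The function $a_k$ is not new: it is the one in \cite{Ouyang}, a two-block version of the energy in \cite{MT}. Treating an optimistic correction as part of the regularizer is an idea from online learning, found in Joulani, Gy\"orgy and Szepesv\'ari \cite[Section~7]{JGS}. The test points that we use for function values come from \cite[Lemma~2.3]{Ouyang}. Passing to the limit by lower semicontinuity is standard for variational inequalities; see, for example, \cite{Mal}. What we have not seen elsewhere is the use of one function as both regularizer and Lyapunov function of this method, so that its descent follows from its lower bound.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:prelim} recalls two classical facts, with their proofs. Section~\ref{sec:main} fixes the setting and the algorithm, and establishes the descent inequality in Proposition~\ref{prop:descent}. The theorems for convex and for strongly convex regularizers are deduced from it in Sections~\ref{sec:convex} and~\ref{sec:linear}.

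\section{Preliminaries}\label{sec:prelim}

Let $\HH:=\HH_1\times\HH_2$ be the product Hilbert space and let $\NN=\{0,1,\dots\}$. For a pair of weights $p=(p',p'')\in\RR_+^2$, set
\[
\norm{(x,y)}_p^2:=p'\norm{x}^2+p''\norm{y}^2 .
\]
Pairs are added and compared componentwise, so $\norm{z}_p^2$ is additive and nondecreasing in $p$.

\begin{fact}\label{fact:growth}
Let $\psi:\HH\to\RR\cup\{+\infty\}$ be proper, with $\psi-\frac12\norm{\cdot}_p^2$ convex. If $w$ minimizes $\psi$, then $\psi(z)\ge\psi(w)+\frac12\norm{z-w}_p^2$ for all $z\in\HH$.
\end{fact}

\begin{proof}
The function $\varphi:=\psi-\frac12\norm{\cdot-w}_p^2$ is convex. Hence, for $0<\varepsilon<1$,
\[
\psi(w)\le\psi(w+\varepsilon(z-w))\le(1-\varepsilon)\psi(w)+\varepsilon\varphi(z)+\tfrac{\varepsilon^2}{2}\norm{z-w}_p^2 .
\]
Subtracting $(1-\varepsilon)\psi(w)$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\psi(w)\le\varphi(z)$.
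\end{proof}

\begin{fact}[Opial \cite{Opial}]\label{fact:opial}
Let $p\in\RR_{++}^2$ and let $(z^k)$ be bounded in $\HH$. If $\norm{z^k-w}_p$ converges for every weak sequential cluster point $w$ of $(z^k)$, then $(z^k)$ converges weakly.
\end{fact}

\begin{proof}
Let $w,w'$ be such cluster points. The continuous affine function $\norm{\cdot-w}_p^2-\norm{\cdot-w'}_p^2$ converges along $(z^k)$, so it takes the same value at $w$ and at $w'$. These values are $\mp\norm{w-w'}_p^2$, so $w=w'$. A bounded sequence with only one such cluster point converges weakly.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Settings}

The following standing hypotheses are those of \cite[Assumption~3.1]{Ouyang}, except that the domains of $f_1$ and $f_2$ need not be closed.

\begin{assumption}\label{ass:f}
For $i=1,2$, the function $f_i:\HH_i\to\RR\cup\{+\infty\}$ is proper and lower semicontinuous, and $f_i-\frac{\mu_i}{2}\norm{\cdot}^2$ is convex, where $\mu_i\ge0$. For $(x,y)\in Z$, the functions $\Phi(\cdot,y):\HH_1\to\RR$ and $-\Phi(x,\cdot):\HH_2\to\RR$ are convex and Fr\'echet differentiable. There are constants $L_{xx},L_{xy},L_{yx},L_{yy}\ge0$ such that, for $(x,y),(x',y')\in Z$,
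\begin{equation}\label{eq:lip}
\begin{aligned}
\norm{\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')}&\le L_{xx}\norm{x-x'}+L_{xy}\norm{y-y'},\\
\norm{\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')}&\le L_{yx}\norm{x-x'}+L_{yy}\norm{y-y'}.
\end{aligned}
\end{equation}
\end{assumption}

For $w=(u,v)\in\HH$ and $z=(x,y)\in Z$, define
\[
g(w):=f_1(u)+f_2(v),\qquad F(z):=(\nabla_x\Phi(z),-\nabla_y\Phi(z)),
\]
and the \emph{gap}
\begin{equation}\label{eq:gap}
G(w,z):=f(u,y)-f(x,v)=g(w)-g(z)+\Phi(u,y)-\Phi(x,v).
\end{equation}

\begin{lemma}\label{lem:gap}
The gap has the following properties.
\begin{enumerate}
\item For $z\in Z$, the function $G(\cdot,z)$ is convex and lower semicontinuous, with domain $Z$.
\item For $w,z\in Z$, we have $G(w,z)\le g(w)-g(z)+\innp{F(w),w-z}$.
\item A point $z^*\in Z$ is a saddle-point if and only if $G(z^*,\cdot)\le0$ on $Z$. In that case $G(\cdot,z^*)\ge0$.
\end{enumerate}
\end{lemma}

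\begin{proof}
Item (i) is read off \eqref{eq:gap}. For (ii), add the gradient inequalities
\[
\Phi(u,y)-\Phi(w)\le\innp{\nabla_y\Phi(w),y-v},\qquad \Phi(w)-\Phi(x,v)\le\innp{\nabla_x\Phi(w),u-x}.
\]
Both inequalities in (iii) say that $f(x^*,y)\le f(x,y^*)$ on $Z$. This follows from \eqref{eq:saddle}, and it gives \eqref{eq:saddle} back on taking $x=x^*$ or $y=y^*$.
\end{proof}

\subsection{Algorithm}

Take step sizes $\tau_k,\sigma_k>0$ and extrapolation parameters $\theta_k\in(0,1]$. Write $z^k=(x^k,y^k)$, start from $z^{-1}=z^0\in Z$, and iterate
\begin{equation}\label{eq:alg}
\begin{aligned}
x^{k+1}&=\Prox_{\tau_kf_1}\Big(x^k-\tau_k\big((1+\theta_k)\nabla_x\Phi(z^k)-\theta_k\nabla_x\Phi(z^{k-1})\big)\Big),\\
y^{k+1}&=\Prox_{\sigma_kf_2}\Big(y^k+\sigma_k\big((1+\theta_k)\nabla_y\Phi(z^k)-\theta_k\nabla_y\Phi(z^{k-1})\big)\Big).
\end{aligned}
\end{equation}
Here $\Prox_h(c)$ is the minimizer of $h+\frac12\norm{\cdot-c}^2$, so every $z^k$ lies in $Z$. In \cite{Ouyang} the first line has its own parameter $\lambda_k$, but all three theorems there assume $\lambda_k=\theta_k\le1$. For $K\ge1$, the ergodic averages are
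\[
\hat z_K=(\hat x_K,\hat y_K):=\frac1{T_K}\sum_{k=0}^{K-1}t_kz^{k+1}\in Z,
\quad\text{where}\quad t_k:=\frac1{\theta_1\cdots\theta_k}\ge1,\quad T_K:=\sum_{k=0}^{K-1}t_k .
\]
We have normalized $t_0=1$, since a common factor in the $t_k$ affects none of the statements.

The conditions on the parameters involve positive numbers $\alpha_k,\beta_k,\gamma_k,\delta_k,\eta_x,\eta_y$, through the pairs
\begin{gather*}
m:=(\mu_1,\mu_2),\qquad s_k:=\Big(\frac1{\tau_k},\frac1{\sigma_k}\Big),\qquad r_k:=\Big(\frac{\eta_x}{\tau_k},\frac{\eta_y}{\sigma_k}\Big),\\
p_k:=\big(L_{xx}\alpha_k+L_{xy}\beta_k,\;L_{yx}\gamma_k+L_{yy}\delta_k\big),\qquad
q_k:=\Big(\frac{L_{xx}}{\alpha_k}+\frac{L_{yx}}{\gamma_k},\;\frac{L_{xy}}{\beta_k}+\frac{L_{yy}}{\delta_k}\Big).
\end{gather*}

\begin{assumption}\label{ass:par}
For every $k\in\NN$,
\begin{subequations}
\begin{align}
s_{k+1}&\le\theta_{k+1}(s_k+m),\label{eq:A}\\
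\theta_kp_k+q_{k+1}+r_k&\le s_k.\label{eq:B}
\end{align}
\end{subequations}
\end{assumption}

The hypotheses of \cite[Theorems~3.11 and 3.13]{Ouyang} imply Assumption~\ref{ass:par}. Indeed, \eqref{eq:A} restates their conditions $\tau_{k+1}\ge\frac{\tau_k}{\theta_{k+1}(1+\mu_1\tau_k)}$ and $\sigma_{k+1}\ge\frac{\sigma_k}{\theta_{k+1}(1+\mu_2\sigma_k)}$. Moreover, \eqref{eq:B} follows term by term from their requirement that
\begin{equation}\label{eq:eta}
\begin{aligned}
\eta_x&=1-\sup_k\tau_k\Big(L_{xx}\sup_k\theta_k\alpha_k+L_{xy}\sup_k\theta_k\beta_k+\frac{L_{xx}}{\inf_k\alpha_k}+\frac{L_{yx}}{\inf_k\gamma_k}\Big)>0,\\
\eta_y&=1-\sup_k\sigma_k\Big(L_{yx}\sup_k\theta_k\gamma_k+L_{yy}\sup_k\theta_k\delta_k+\frac{L_{xy}}{\inf_k\beta_k}+\frac{L_{yy}}{\inf_k\delta_k}\Big)>0
\end{aligned}
\end{equation}
(see Remark~\ref{rem:misprints}). Assumption~\ref{ass:par} is in force in the next two subsections.

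\subsection{Auxiliary Results}

Put $e_k:=F(z^k)-F(z^{k-1})$ and
\begin{equation}\label{eq:ak}
a_k(z):=\tfrac12\norm{z-z^k}_{s_k}^2+\theta_k\Big(\innp{e_k,z-z^k}+\tfrac12\norm{z^k-z^{k-1}}_{q_k}^2\Big).
\end{equation}
This is the function $a_k$ of \cite{Ouyang}. Note that $a_0(z)=\frac12\norm{z-z^0}_{s_0}^2$.

\begin{lemma}\label{lem:ak}
Let $k\in\NN$.
\begin{enumerate}
\item The iterate $z^{k+1}$ minimizes $\psi_k:=g+\innp{F(z^k),\cdot}+a_k$.
\item For all $z\in\HH$, we have $a_k(z)\ge\frac12\norm{z-z^k}^2_{q_{k+1}+r_k}\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Up to a constant, $\psi_k(z)=g(z)+\innp{F(z^k)+\theta_ke_k,z}+\frac12\norm{z-z^k}_{s_k}^2$. Minimizing separately in $x$ and in $y$ gives \eqref{eq:alg}.

(ii): Write $z^k-z^{k-1}=(d,d')$ and $z-z^k=(h,h')$. By \eqref{eq:lip}, and by Young's inequality with parameters $\alpha_k,\beta_k,\gamma_k,\delta_k$ for the four products,
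\begin{align*}
-\innp{e_k,z-z^k}&\le\big(L_{xx}\norm{d}+L_{xy}\norm{d'}\big)\norm{h}+\big(L_{yx}\norm{d}+L_{yy}\norm{d'}\big)\norm{h'}\\
&\le\tfrac12\norm{z-z^k}_{p_k}^2+\tfrac12\norm{z^k-z^{k-1}}_{q_k}^2 .
\end{align*}
Thus $a_k(z)\ge\frac12\norm{z-z^k}^2_{s_k-\theta_kp_k}$, and \eqref{eq:B} applies.
\end{proof}

Together, the two items give the inequality from which everything else follows.

\begin{proposition}\label{prop:descent}
For all $k\in\NN$ and $z\in Z$,
\begin{equation}\label{eq:descent}
G(z^{k+1},z)+\tfrac12\norm{z^{k+1}-z^k}_{r_k}^2+\frac{a_{k+1}(z)}{\theta_{k+1}}\le a_k(z).
\end{equation}
\end{proposition}

\begin{proof}
Let $w:=z^{k+1}$. It minimizes $\psi_k$, and $\psi_k-\frac12\norm{\cdot}_{s_k+m}^2$ is convex. Therefore
\begin{align*}
a_k(z)&\ge a_k(w)+g(w)-g(z)+\innp{F(z^k),w-z}+\tfrac12\norm{z-w}_{s_k+m}^2\\
&\ge a_k(w)+G(w,z)+\innp{e_{k+1},z-w}+\tfrac12\norm{z-w}_{s_k+m}^2\\
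&\ge G(w,z)+\tfrac12\norm{w-z^k}_{r_k}^2
+\Big[\tfrac12\norm{w-z^k}_{q_{k+1}}^2+\innp{e_{k+1},z-w}+\tfrac1{2\theta_{k+1}}\norm{z-w}_{s_{k+1}}^2\Big].
\end{align*}
The first line is Fact~\ref{fact:growth}. The second is Lemma~\ref{lem:gap}(ii), since $F(z^k)=F(w)-e_{k+1}$. The third is Lemma~\ref{lem:ak}(ii) at $w$, together with \eqref{eq:A}. By \eqref{eq:ak}, the bracket equals $a_{k+1}(z)/\theta_{k+1}$.
\end{proof}

\begin{lemma}\label{lem:sum}
For every saddle-point $z^*=(x^*,y^*)$ and every $K\ge1$,
\begin{gather}
T_K\,G(\hat z_K,z^*)+\frac{t_K}{2}\norm{z^*-z^K}_{r_K}^2\le a_0(z^*),\label{eq:sum}\\
-\frac{a_0(\hat x_K,y^*)}{T_K}\le f(\hat z_K)-f(z^*)\le\frac{a_0(x^*,\hat y_K)}{T_K}.\label{eq:values}
\end{gather}
\end{lemma}

\begin{proof}
Multiply \eqref{eq:descent} by $t_k$ and sum over $k<K$. The sum telescopes because $t_k/\theta_{k+1}=t_{k+1}$, and convexity of $G(\cdot,z)$ gives
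\[
(\forall z\in Z)\quad T_K\,G(\hat z_K,z)+t_Ka_K(z)\le a_0(z).
\]
In view of Lemma~\ref{lem:ak}(ii), the choice $z=z^*$ gives \eqref{eq:sum}. The choices $z=(x^*,\hat y_K)$ and $z=(\hat x_K,y^*)$ give \eqref{eq:values}, because by \eqref{eq:saddle} the corresponding gaps satisfy
\[
f(\hat z_K)-f(x^*,\hat y_K)\ge f(\hat z_K)-f(z^*),\qquad f(\hat x_K,y^*)-f(\hat z_K)\ge f(z^*)-f(\hat z_K).\qedhere
\]
\end{proof}

\subsection{Convergence under Convex Assumptions}\label{sec:convex}

Here $\mu_1$ and $\mu_2$ may vanish. The next two results contain Theorems~3.11 and~3.13 of \cite{Ouyang}, respectively.

\begin{theorem}\label{thm:ergodic}
Let Assumptions~\ref{ass:f} and~\ref{ass:par} hold, let $(\tau_k)$ and $(\sigma_k)$ be bounded, and let $z^*=(x^*,y^*)$ be a saddle-point of $f$.
\begin{enumerate}
\item For $K\ge1$,
\[
0\le f(\hat x_K,y^*)-f(x^*,\hat y_K)\le\frac1K\Big(\frac{\norm{x^*-x^0}^2}{2\tau_0}+\frac{\norm{y^*-y^0}^2}{2\sigma_0}\Big).
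\]
\item For $k\in\NN$,
\[
t_ka_k(z^*)\ge t_{k+1}a_{k+1}(z^*)+\frac12\Big(\frac{\eta_x}{\tau_k}\norm{x^{k+1}-x^k}^2+\frac{\eta_y}{\sigma_k}\norm{y^{k+1}-y^k}^2\Big).
\]
\item The sequence $(t_ka_k(z^*))$ has a limit in $\RR_+$, and $(x^k)$ and $(y^k)$ are bounded.
\item We have $f(\hat x_K,\hat y_K)\to f(x^*,y^*)$, with error $O(1/K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $G(\cdot,z^*)\ge0$, $t_k\ge1$ and $T_K\ge K$. Item (i) thus follows from \eqref{eq:sum}, and (ii) from \eqref{eq:descent} multiplied by $t_k$. By (ii), the nonnegative sequence $(t_ka_k(z^*))$ is nonincreasing, so it converges. By \eqref{eq:sum},
\[
\eta_x\norm{x^*-x^K}^2\le2\tau_Ka_0(z^*)\quad\text{and}\quad\eta_y\norm{y^*-y^K}^2\le2\sigma_Ka_0(z^*),
\]
which completes (iii). The averages $\hat z_K$ are then bounded too, so \eqref{eq:values} gives (iv).
\end{proof}

\begin{theorem}\label{thm:weak}
Let Assumptions~\ref{ass:f} and~\ref{ass:par} hold, and let $(\tau_k)$ and $(\sigma_k)$ have limits in $\RR_{++}$. Then $(z^k)$ converges weakly to a saddle-point of $f$.
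\end{theorem}

\begin{proof}
Since $\theta_{k+1}\le1$ and $a_{k+1}\ge0$, inequality \eqref{eq:descent} gives
\begin{equation}\label{eq:diff}
(\forall z\in Z)\quad G(z^{k+1},z)+\tfrac12\norm{z^{k+1}-z^k}_{r_k}^2\le a_k(z)-a_{k+1}(z).
\end{equation}
If $z$ is a saddle-point, both terms on the left are nonnegative, so $(a_k(z))$ converges and both terms tend to $0$. Hence $z^{k+1}-z^k\to0$, and $e_k\to0$ by \eqref{eq:lip}. Also, $(z^k)$ is bounded by Theorem~\ref{thm:ergodic}, and $(q_k)$ is bounded by \eqref{eq:B}. With $s:=\lim s_k$, definition \eqref{eq:ak} now shows that
\begin{equation}\label{eq:asym}
(\forall z\in Z)\quad a_k(z)=\tfrac12\norm{z-z^k}_s^2+o(1).
\end{equation}
As $(z^k)$ is bounded and $z^{k+1}-z^k\to0$, the right side of \eqref{eq:diff} therefore tends to $0$ for \emph{every} $z\in Z$. So $\limsup_kG(z^k,z)\le0$.

Let $w$ be a weak sequential cluster point of $(z^k)$. Convex lower semicontinuous functions are weakly lower semicontinuous, so $G(w,z)\le0$ for all $z\in Z$. By Lemma~\ref{lem:gap}, $w$ lies in $Z$ and is a saddle-point. Hence $(a_k(w))$ converges, and by \eqref{eq:asym} so does $\norm{z^k-w}_s$. Fact~\ref{fact:opial} concludes the proof.
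\end{proof}

\subsection{Linear Convergence under Strongly Convex Assumptions}\label{sec:linear}

The last theorem is \cite[Theorem~3.14]{Ouyang}. It is Lemma~\ref{lem:sum} with geometric weights.

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{ass:f} hold with $\mu:=\min\{\mu_1,\mu_2\}>0$. Take $\tau_k=\sigma_k\equiv\sigma>0$ and $\theta_k\equiv\theta:=1/(1+\mu\sigma)$. Suppose that, for some $\alpha,\beta,\gamma,\delta>0$,
\begin{align*}
\eta_x&:=1-\sigma\Big(\theta(L_{xx}\alpha+L_{xy}\beta)+\frac{L_{xx}}{\alpha}+\frac{L_{yx}}{\gamma}\Big)>0,\\
\eta_y&:=1-\sigma\Big(\theta(L_{yx}\gamma+L_{yy}\delta)+\frac{L_{xy}}{\beta}+\frac{L_{yy}}{\delta}\Big)>0 .
\end{align*}
Let $z^*=(x^*,y^*)$ be a saddle-point of $f$. Then, for $K\ge1$,
\[
0\le2\theta\sigma\big(f(\hat x_K,y^*)-f(x^*,\hat y_K)\big)+\eta_x\norm{x^*-x^K}^2+\eta_y\norm{y^*-y^K}^2\le\theta^K\norm{z^*-z^0}^2
\]
and
\[
-\frac{\theta^{K-1}}{2\sigma}\norm{(\hat x_K,y^*)-z^0}^2\le f(\hat z_K)-f(z^*)\le\frac{\theta^{K-1}}{2\sigma}\norm{(x^*,\hat y_K)-z^0}^2 .
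\]
In particular,
\[
0\le G(\hat z_K,z^*)\le\frac{\theta^{K-1}}{2\sigma}\norm{z^*-z^0}^2,\qquad
\norm{z^*-z^K}^2\le\frac{\theta^K\norm{z^*-z^0}^2}{\min\{\eta_x,\eta_y\}},
\]
and $f(\hat z_K)-f(z^*)=O(\theta^K)$.
\end{theorem}

\begin{proof}
Take $(\alpha_k,\beta_k,\gamma_k,\delta_k)\equiv(\alpha,\beta,\gamma,\delta)$. Then \eqref{eq:B} holds with equality, and \eqref{eq:A} holds because $1/\sigma=\theta(1/\sigma+\mu)$. Moreover, $t_K=\theta^{-K}$, $T_K\ge t_{K-1}=\theta^{1-K}$, and $a_0=\frac1{2\sigma}\norm{\cdot-z^0}^2$.

Since $G(\hat z_K,z^*)\ge0$, multiplying \eqref{eq:sum} by $2\sigma\theta^K$ gives the first estimate. The second follows from \eqref{eq:values}. Dropping nonnegative terms from the first estimate gives the bounds on the gap and on the distance. In particular, $(z^K)$ and $(\hat z_K)$ are bounded, so both bounds in the second estimate are $O(\theta^K)$.
\end{proof}

\begin{remark}\label{rem:misprints}
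We record how the statements of \cite{Ouyang} have been read. The proofs above do not depend on this remark.
\begin{enumerate}
\item In \cite[Theorems~3.11 and 3.13]{Ouyang}, the formula for $\eta_y$ is printed with $L_{xx}/\inf_k\beta_k$ where \eqref{eq:eta} has $L_{xy}/\inf_k\beta_k$. Lemma~3.7 and Theorem~3.14 there have $L_{xy}$, and the correction is necessary. Take $\HH_1=\HH_2=\RR$, $f_1=f_2=0$, $\Phi(x,y)=xy$, $\tau_k=\sigma_k=\frac23$, $\beta_k=\frac14$ and $\theta_k=\alpha_k=\gamma_k=\delta_k=1$. The printed formulas give $\eta_x=\frac16$ and $\eta_y=\frac13$. However, $\zeta_k:=x^k+\mathrm{i}y^k$ satisfies
\[
\zeta_{k+1}=\zeta_k+\tfrac{2\mathrm{i}}{3}(2\zeta_k-\zeta_{k-1}),
\]
whose characteristic roots are $\frac12+\frac{4\pm\sqrt7}{6}\,\mathrm{i}$. One root has modulus greater than $1$ and the other differs from $1$, so $(\zeta_k)$ is unbounded whenever $\zeta_{-1}=\zeta_0\ne0$.

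\item In \cite[Theorem~3.11(i)]{Ouyang}, the square on $\norm{y^*-y^0}$ is missing. It is present in the preceding line of the proof there, and it is needed: for $f(x,y)=-y^2/2$ the gap at $K=1$ grows quadratically in $y^0$.

\item The formulas \eqref{eq:eta} presuppose bounded step sizes, as in Theorem~\ref{thm:ergodic}. The conclusions persist if one allows $\infty\cdot0=0$ in them. In that reading, $\sup_k\tau_k=\infty$ forces $L_{xx}=L_{xy}=0$, so $\nabla_x\Phi$ equals a constant $c$ on $Z$. The nonexpansive map $\Prox_{\tau_kf_1}(\cdot-\tau_kc)$ then fixes $x^*$ and sends $x^k$ to $x^{k+1}$. Hence $(x^k)$ is bounded, which is all that the bound on $(\tau_k)$ was used for. The same applies to $(\sigma_k)$ and $(y^k)$.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{BSCB}
A.~B\"ohm, M.~Sedlmayer, E.~R. Csetnek, and R.~I. Bo\c{t}.
\newblock Two steps at a time---taking GAN training in stride with Tseng's method.
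\newblock arXiv:2006.09033, 2020.

\bibitem{BCS}
R.~I. Bo\c{t}, E.~R. Csetnek, and M.~Sedlmayer.
\newblock An accelerated minimax algorithm for convex-concave saddle point problems with nonsmooth coupling function.
\newblock {\em Comput. Optim. Appl.}, published online 2022. arXiv:2104.06206.

\bibitem{HA}
E.~Y. Hamedani and N.~S. Aybat.
\newblock A primal-dual algorithm with line search for general convex-concave saddle point problems.
\newblock {\em SIAM J. Optim.}, 31(2):1299--1329, 2021.

\bibitem{JM}
R.~Jiang and A.~Mokhtari.
\newblock Generalized optimistic methods for convex-concave saddle point problems.
\newblock arXiv:2202.09674, 2022.

\bibitem{JGS}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
\newblock A modular analysis of adaptive (non-)convex optimization: optimism, composite objectives, and variational bounds.
\newblock In {\em Algorithmic Learning Theory}, 2017. arXiv:1709.02726.

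\bibitem{KLL}
G.~Kotsalis, G.~Lan, and T.~Li.
\newblock Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation.
\newblock {\em SIAM J. Optim.}, 32(3):2041--2073, 2022. arXiv:2011.02987.

\bibitem{Mal}
Y.~Malitsky.
\newblock Golden ratio algorithms for variational inequalities.
\newblock {\em Math. Program.}, 184:383--410, 2020. arXiv:1803.08832.

\bibitem{MT}
Y.~Malitsky and M.~K. Tam.
\newblock A forward-backward splitting method for monotone inclusions without cocoercivity.
\newblock {\em SIAM J. Optim.}, 30(2):1451--1472, 2020. arXiv:1808.04162.

\bibitem{Opial}
Z.~Opial.
\newblock Weak convergence of the sequence of successive approximations for nonexpansive mappings.
\newblock {\em Bull. Amer. Math. Soc.}, 73:591--597, 1967.

\bibitem{OTL}
H.~Ou, A.~Themelis, and P.~Latafat.
\newblock An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity.
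\newblock arXiv:2609.15936, 2026.

\bibitem{Ouyang}
H.~Ouyang.
\newblock Alternating proximal point algorithm with gradient descent and ascent steps for convex-concave saddle-point problems.
\newblock arXiv:2310.20142, 2023.

\bibitem{Rock}
R.~T. Rockafellar.
\newblock Monotone operators associated with saddle-functions and minimax problems.
\newblock In {\em Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. XVIII, Part~1, pages 241--250. Amer. Math. Soc., 1970.

\end{thebibliography}

\end{document}
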